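\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Rates for the Block Kaczmarz Method without Obtuse Pavings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block Kaczmarz method of Briskman and Needell handles a block of linear
inequalities by projecting onto the intersection of the violated hyperplanes.
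Its convergence guarantee requires an obtuse row paving, and most matrices have
no useful one. We remove this hypothesis and determine the worst-case complexity
of the method. Let $\kappa$ be the Hoffman constant times the norm of the
inequality matrix. Every matrix has a paving on which the unmodified method
reduces the error by a constant factor in $O(\kappa^4)$ block steps, and random
sub-blocks lower this to $O(\kappa^3)$. Both bounds are optimal up to
logarithms, the first among all partitions of the rows and the second among all
distributions of blocks chosen from the matrix alone. Substantially larger blocks
can stall the method for a time exponential in a power of $\kappa$, even when the
inequality rows are nearly orthonormal. Finally, $O(\log\kappa)$ solves per block
recover the $O(\kappa^2)$ rate of the obtuse theory for every system.
\end{abstract}
\maketitle

\section{Introduction}

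The Kaczmarz method~\cite{Kac} solves a linear system by projecting onto one
constraint at a time. With random row selection it converges linearly, both for
equations~\cite{SV} and for mixed systems of equations and
inequalities~\cite{LL}. For equations one can project onto a whole block of
constraints with a single least-squares solve. Needell and Tropp~\cite{NT}
showed that the rate is then governed by a row paving, and good pavings always
exist.

Briskman and Needell~\cite{BN} carried the block projection over to
inequalities. They observed that it can move the iterate away from the feasible
set, and they proved convergence when the paving is \emph{obtuse}. They asked
which systems can be paved usefully, and whether a more general geometric
property or a reformulation makes the full block method converge. This paper
answers these questions with upper and lower bounds that agree up to logarithms.

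\subsection{Model and Notation}

We consider a real system
\begin{equation}\label{eq:system}
A_=x=b_=,\qquad Bx\le b_\le,\qquad A=\begin{bmatrix}A_=\\ B\end{bmatrix},
\end{equation}
in $d$ unknowns, with non-empty solution set $S$. The matrix is
\emph{standardized}: each row $a_i$ has unit length. Norms are Euclidean for
vectors and spectral for matrices. We write $v=v^+-v^-$ for the positive and
negative parts of a vector, and $C,c$ for positive absolute constants.

The residual of the inequalities is $r=r(x)=(Bx-b_\le)^+$. By Hoffman's
theorem~\cite{Hof} there is a constant $L$, independent of $b$, such that
\begin{equation}\label{eq:hoffman}
d(x,S)^2\le L^2\left(\norm{A_=x-b_=}^2+\norm{r(x)}^2\right)
\quad\text{for all }x.
\end{equation}
Our condition number is
\[
\kappa=L\norm{B}.
\]
For a set $\sigma$ of inequalities, $B_\sigma$ is the corresponding row submatrix
and $G_\sigma=B_\sigma B_\sigma^T$ is its Gram matrix.

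\subsection{Block Kaczmarz}

For a block $\tau$ of equalities, the block step of Elfving~\cite{Elf} is
\begin{equation}\label{eq:eqstep}
x'=x-A_\tau^\dagger(A_\tau x-b_\tau).
\end{equation}
We fix a partition of the equalities into $m_e$ blocks with
$\norm{A_\tau}^2\le\beta$. For a block $\tau$ of inequalities, the method
of~\cite{BN} takes the set $\sigma\subset\tau$ of violated rows and applies the
same formula to $\sigma$. When these rows are independent, the step is
\begin{equation}\label{eq:step}
x'=x-B_\sigma^\dagger r_\sigma=x-B^T\mu,\qquad
\mu_\sigma=G_\sigma^{-1}r_\sigma,\qquad \mu_i=0\ \ (i\notin\sigma).
\end{equation}
We call $\mu$ the vector of \emph{multipliers}. In the form used in the proof
in~\cite{BN}, a block is obtuse if $\ip{x-x'}{y-x'}\le0$ for every such step and
every $y$ satisfying the inequalities of the block. We replace this requirement
by a spectral one, which can always be met.

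\begin{definition}
A \emph{$\delta$-paving} of $B$ is a partition $T$ of its rows such that
$\norm{G_\tau-I}\le\delta$ for each $\tau\in T$. Its size is $m=|T|$.
\end{definition}

\begin{proposition}[Existence of Pavings]\label{prop:paving}
For $0<\delta<1$, every standardized $B$ has a $\delta$-paving with
$m\le C\delta^{-2}\norm{B}^2$.
\end{proposition}

This combines two refinements of the solution of the Kadison--Singer
problem~\cite{MSS}. By~\cite{BCMS}, there is a $\frac12$-paving with
$O(\norm B^2)$ blocks. By~\cite{RS}, the indices of a symmetric matrix with zero
diagonal and norm at most one can be split into $O(\delta^{-2})$ sets whose
principal submatrices have norm at most $\delta$. Apply the latter to each
$G_\tau-I$. Constructive pavings with an additional logarithmic factor are
described in~\cite{NT}.

\subsection{Contribution}

We count the inequality steps needed to reduce the error by a constant factor.
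The worst-case counts are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Block rule & Upper bound & Lower bound\\ \hline
Best fixed partition, one solve per step & $O(\kappa^4)$ & $\Omega(\kappa^4/\log^5\kappa)$\\
Best block distribution, one solve per step & $O(\kappa^3)$ & $\Omega(\kappa^3/\log^{3/2}\kappa)$\\
Fixed paving, $O(\log\kappa)$ solves per step & $O(\kappa^2)$ &
\end{tabular}
\end{center}

The upper bounds hold for all systems and do not involve the dimensions. They
rest on a relaxation of obtuseness: the negative part of the \emph{expected}
multiplier need only have relative size about $1/\kappa$. For the lower bounds we
construct matrices on which every admissible choice of large blocks creates, for
some right-hand side, a long-lived false equilibrium far from $S$.

The lower bounds reverse a familiar comparison. For equations, projecting onto a
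block is never worse than averaging the projections onto its rows. For
inequalities, averaging needs $O(\kappa^2)$ steps, so on a fixed partition the
projection can be worse by a factor of nearly $\kappa^2$.

\subsection{Organization}

Section~\ref{sec:main} proves the upper bounds. Section~\ref{sec:lower}
identifies the obtuse blocks and states the lower bounds, which are proved in the
appendices. Section~\ref{sec:random} treats random systems, and
Section~\ref{sec:end} discusses related work.

\section{Analysis of the Block Kaczmarz Algorithm without Obtuseness}\label{sec:main}

Algorithm~1 has a thinning rate $\theta$ and a number of solves $k$. With
$\theta=k=1$ it is the double block method of~\cite{BN}.

\begin{center}
\fbox{\begin{minipage}{.93\textwidth}
\textbf{Algorithm 1.} Block Kaczmarz Method with Thinning and Pruning

\smallskip
\textbf{Input:} the system~\eqref{eq:system}, a partition of the equalities, a
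paving $T$ of $B$, an initial iterate $x_0$, numbers $p,\theta\in(0,1]$, and an
integer $k\ge1$.

\smallskip
For $j=1,2,\dots$, obtain $x_j$ from $x=x_{j-1}$ as follows. With probability
$1-p$, apply~\eqref{eq:eqstep} to a uniformly random block of equalities.
Otherwise take an \emph{inequality step}:
\begin{enumerate}
\item Choose $\tau\in T$ uniformly at random.
\item Put each violated row of $\tau$ in $\sigma$ independently with probability $\theta$.
\item Repeat $k-1$ times: delete from $\sigma$ all rows $i$ with $(G_\sigma^{-1}r_\sigma)_i<0$.
\item Set $x_j=x-B_\sigma^\dagger r_\sigma$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Convergence]\label{thm:main}
Let $T$ be a $\delta$-paving of $B$ of size $m$, with $\delta\le1/4$. Let
$p/(1-p)\le 2m/(\theta\beta m_e)$, or let $p=1$ if there are no equalities.
Suppose that either
\begin{enumerate}
\item[(i)] $\theta=1$ and $(4\delta/3)^k\kappa\le1/8$, or
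\item[(ii)] $k=1$, $\theta\le1/2$ and $\delta\theta\kappa\le1/48$.
\end{enumerate}
Then for every $x_0$ the iterates of Algorithm~1 satisfy
\[
\E\,d(x_j,S)^2\le\left(1-\frac{p\theta}{4mL^2}\right)^jd(x_0,S)^2 .
\]
\end{theorem}

\noindent\textbf{Remarks.}

\noindent\textbf{1.} The choice in~\cite{BN} is $p=\beta'm/(\beta'm+\beta m_e)$,
where $\beta'=1+\delta$. It is admissible, and in case (i) it gives the rate of
the obtuse theorem of~\cite{BN} up to a factor of four.

\noindent\textbf{2.} On average, $j$ iterations contain $pj$ inequality steps.
The bound therefore falls by a factor $e$ every $4mL^2/\theta$ inequality steps,
however small $p$ is.

\noindent\textbf{3.} The proof uses~\eqref{eq:hoffman} only for the given $b$.

\smallskip
Proposition~\ref{prop:paving} now gives the upper bounds in the table.

\begin{corollary}\label{cor:upper}
Let $\kappa\ge1$. For a suitable paving, which depends only on $A$, the number
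$4mL^2/\theta$ is
\begin{enumerate}
\item[(a)] $O(\kappa^4)$ with $\theta=k=1$, taking $\delta=3/(32\kappa)$;
\item[(b)] $O(\kappa^3)$ with $k=1$ and $\theta=1/(12\kappa)$, taking $\delta=1/4$;
\item[(c)] $O(\kappa^2)$ with $\theta=1$ and $k=\lceil\log_3(8\kappa)\rceil$, taking $\delta=1/4$.
\end{enumerate}
\end{corollary}

The following lemma isolates the geometric property behind the theorem.
Obtuse blocks have $\eta=0$.

\begin{lemma}\label{lem:drift}
Suppose that inequality steps have the form~\eqref{eq:step} for a random set
$\sigma$ of violated rows, and that at every $x$,
\begin{equation}\label{eq:property}
\E\ip{\mu}{r}\ge\rho\norm r^2\qquad\text{and}\qquad
\norm{(\E\mu)^-}\le\eta\rho\norm r .
\end{equation}
Suppose also that $\eta\kappa\le1/4$ and, if there are equalities, that
$(1-p)/(\beta m_e)\ge p\rho$. Then
\[
\E\,d(x_j,S)^2\le\left(1-\frac{p\rho}{2L^2}\right)^jd(x_0,S)^2 .
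\]
\end{lemma}

\begin{proof}
Fix $x$, let $y$ be its projection onto $S$, and put $D=\norm{x-y}$ and
$R^2=\norm{A_=x-b_=}^2+\norm r^2$. Let $s_i=b_i-\ip{a_i}{y}$ if inequality $i$ is
violated at $x$, and $s_i=0$ otherwise. On the violated rows
$r_i+s_i=\ip{a_i}{x-y}$, and both terms are non-negative. Hence
$\norm s\le\norm BD\le\kappa R$.

In an inequality step $\norm{B^T\mu}^2=\ip\mu r$, so
\[
\norm{x'-y}^2=D^2-2\ip{\mu}{r+s}+\ip\mu r=D^2-\ip\mu r-2\ip\mu s .
\]
The vector $s\ge0$ does not depend on $\sigma$. Thus~\eqref{eq:property} gives
\[
\E\norm{x'-y}^2\le D^2-\rho\norm r^2+2\eta\rho\kappa R^2 .
\]
An equality step is an orthogonal projection onto an affine space containing $y$,
and its squared length is at least $\norm{A_\tau x-b_\tau}^2/\beta$. As
in~\cite{NT}, it therefore satisfies
$\E\norm{x'-y}^2\le D^2-\norm{A_=x-b_=}^2/(\beta m_e)$. Averaging the two cases,
\[
\E\,d(x',S)^2\le D^2-p\rho(1-2\eta\kappa)R^2\le D^2-\tfrac12p\rho R^2 .
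\]
Apply~\eqref{eq:hoffman} and iterate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify~\eqref{eq:property} with $\rho=\theta/(2m)$. Fix a block, and restrict
all vectors and matrices to its violated rows. Write their Gram matrix as $I+N$,
where $N$ has zero diagonal and $\norm N\le\delta$. Let $P_\sigma$ be the
coordinate projector, and let $F_\sigma$ be $G_\sigma^{-1}$ padded with zeros.
With $\gamma=4\delta/3\le1/3$,
\begin{equation}\label{eq:F}
\tfrac45P_\sigma\preceq F_\sigma\preceq\tfrac43P_\sigma,\qquad
-\gamma P_\sigma\preceq P_\sigma-F_\sigma\preceq\gamma P_\sigma .
\end{equation}

\emph{Case} (i). Let $\sigma_1\supset\dots\supset\sigma_k$ be the successive sets,
and $\mu_l=F_{\sigma_l}r$. Since $r\ge0$, we have
$\norm{\mu_1^-}\le\norm{\mu_1-r}\le\gamma\norm r$. Also
$\ip{\mu_1}r\ge\frac45\norm r^2$.

The vector $\mu_l^+$ is supported in $\sigma_{l+1}$, and $\mu_l^-$ vanishes there.
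Restricting the equations $(I+N)\mu_l=r$, valid on $\sigma_l$, to $\sigma_{l+1}$
gives
\[
\mu_{l+1}=\mu_l^+-F_{\sigma_{l+1}}N\mu_l^- .
\]
The last term has norm at most $\gamma\norm{\mu_l^-}$. By induction
$\norm{\mu_l^-}\le\gamma^l\norm r$, and
\[
\ip{\mu_k}r\ge\Big(\frac45-\sum_{l\ge2}\gamma^l\Big)\norm r^2\ge\frac12\norm r^2 .
\]
The blocks are disjoint, so averaging over $\tau$ gives~\eqref{eq:property} with
$\eta=2\gamma^k$.

\emph{Case} (ii). Now $\mu=F_\sigma r$, and
$\E\ip\mu r\ge\frac45\theta\norm r^2$ by~\eqref{eq:F}. For each row $i$ put
\[
g_i=(NF_{\sigma\setminus i}\,r)_i,\qquad t_i=(NF_{\sigma\setminus i}N)_{ii}.
\]
Both are independent of the event $i\in\sigma$. We have
$0\le t_i\le\frac43\norm{P_\sigma Ne_i}^2\le\frac43\delta^2\le\frac1{12}$, and
therefore $\E t_i^2\le\frac{16}9\theta\delta^4$. If $i\in\sigma$, eliminating the
other unknowns shows that the $i$th multiplier is $(r_i-g_i)/(1-t_i)$. Since
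$r_i\ge0$,
\begin{equation}\label{eq:loo}
(\E\mu)_i\ge-\theta\left(|\E g_i|+\tfrac{12}{11}\,\E[t_i|g_i|]\right).
\end{equation}
If $i\notin\sigma$, then $g_i=(N\mu)_i$. Moreover
$P_\sigma N\mu=(P_\sigma-F_\sigma)r$. Hence
\[
(1-\theta)\,\E g=\E[(I-P_\sigma)N\mu]=N(\E F_\sigma)r-\E(P_\sigma-F_\sigma)\,r,
\]
and~\eqref{eq:F} yields $\norm{\E g}\le\frac{16}3\delta\theta\norm r$. In the same
way,
\[
\sum_i\E g_i^2\le\frac{\E\norm{N\mu}^2}{1-\theta}\le\frac{32}9\delta^2\theta\norm r^2 .
\]
By the Cauchy--Schwarz inequality, the vector with entries $\E[t_i|g_i|]$ has norm
at most $3\delta^3\theta\norm r$. Inserting these bounds in~\eqref{eq:loo} gives
$\norm{(\E\mu)^-}\le6\delta\theta^2\norm r$. Averaging over $\tau$
gives~\eqref{eq:property} with $\eta=12\delta\theta$.

In both cases $\eta\kappa\le1/4$, and Lemma~\ref{lem:drift} applies.
\end{proof}

\section{A Discussion about Optimality}\label{sec:lower}

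Pavings for equations can be chosen without regard to conditioning, whereas those
in Corollary~\ref{cor:upper}(a) become finer as $\kappa$ grows. We first observe
that only obtuse blocks are safe at every level of conditioning.

\begin{proposition}\label{prop:obtuse}
A block with independent rows is obtuse if and only if $\ip{a_i}{a_j}\le0$ for all
distinct $i,j$ in it. If it is not obtuse, one can add a single equality and
choose $b$ and $x_0$ so that the system is feasible and Algorithm~1 with
$\theta=k=1$ visits only two points, both infeasible.
\end{proposition}

\begin{proof}
We have $\ip{x-x'}{y-x'}=-\ip{G_\sigma^{-1}r_\sigma}{b_\sigma-B_\sigma y}$. By
independence, $\sigma$, $r_\sigma>0$ and $b_\sigma-B_\sigma y\ge0$ can be
prescribed freely. So obtuseness means that every $G_\sigma^{-1}$ is entrywise
non-negative. For $|\sigma|=2$ this is the stated condition. Conversely, a
positive definite matrix with non-positive off-diagonal entries has a non-negative
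inverse.

Suppose that $\ip{a_1}{a_2}=\gamma>0$, and put $v=a_1-\frac\gamma2a_2$. Then
$\ip{a_1}v>0$ and $\ip{a_2}v>0$. Take $b_1=b_2=0$, the equality
$\ip vx=\norm v^2$, and $x_0=v$. Any $y$ with $\ip{a_1}y=0$ and
$\ip{a_2}y=-2\norm v^2/\gamma$ satisfies these three constraints. Choose the other
$b_i$ so large that $0$, $v$ and $y$ satisfy them. The inequality step maps both
$0$ and $v$ to $0$, and the equality step maps both to $v$.
\end{proof}

This example disappears if the two rows are placed in different blocks. Our lower
bounds fix the matrix first and then defeat every choice of blocks.

In these bounds the equalities form one orthonormal block, and we consider the
\emph{alternating method}, which projects onto that block between any two
inequality steps. An inequality step draws a block independently of the past and
applies~\eqref{eq:step} to its violated rows. We also allow the $t$th inequality
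step to be shortened by any factor $\omega_t\in(0,1]$ fixed in advance.

\begin{definition}
The method \emph{stalls for $J$ steps} if there are a feasible right-hand side and
a point $x_0\notin S$ such that, with probability at least $3/4$, the distance to
$S$ remains at least $\frac12d(x_0,S)$ throughout the first $\lfloor J\rfloor$
inequality steps.
\end{definition}

\begin{theorem}[Fixed Partitions]\label{thm:fixed}
Let $K\ge2$ and $m\ge1$ be integers with $K/m\ge C\log^5K$. There is a
standardized matrix with $\norm{BB^T-I}\le1/128$ and $\kappa\le5\sqrt K$ such
that, for every partition of the inequalities into at most $m$ blocks, the method
stalls for
\[
\exp\left(c\,\frac{\sqrt{K/m}}{\log^{3/2}K}\right)\quad\text{steps.}
\]
\end{theorem}

\begin{theorem}[Random Blocks]\label{thm:random}
For each integer $K\ge2$ there is a standardized matrix with $K$ inequalities,
$\norm{BB^T-I}\le1/128$ and $\kappa\le5\sqrt K$ that has the following property.
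For every distribution of blocks with mean size $q\ge C\sqrt{K\log K}$, the method
stalls for
\[
\exp\left(\frac{cq}{\sqrt{K\log K}}\right)\quad\text{steps.}
\]
\end{theorem}

Small blocks escape these theorems, but they visit each row rarely. Combining the
two effects gives the lower bounds in the table.

\begin{corollary}\label{cor:lower}
For large $K$ there is a matrix with $\kappa\le5\sqrt K$ on which the method
stalls for $cK^2/\log^5K$ steps for every partition. There is another on which it
stalls for $cK^{3/2}/\log^{3/2}K$ steps for every distribution of blocks.
\end{corollary}

\noindent\textbf{Remark.} These bounds apply in a regime covered by
Theorem~\ref{thm:main}. If $p\le1/(4J)$, then with probability at least $3/4$ no
two of the first $J$ inequality steps of Algorithm~1 are consecutive. Algorithm~1
with $k=1$ then follows the alternating method, so it stalls with probability at
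least $1/2$. The value of $p$ prescribed in~\cite{BN} is this small once the
equality block is listed often enough, which changes neither $S$ nor the bound on
$\kappa$.

\section{Random Systems}\label{sec:random}

The tests in~\cite{BN} use Gaussian matrices with more equalities than unknowns.
For large systems of this kind the unmodified method converges with blocks of size
proportional to the dimension.

\begin{corollary}\label{cor:gauss}
Let the $n$ rows of $A$ be independent and uniform on the unit sphere. Suppose
that there are $n_e\ge Cd$ equalities and at most $n_e$ inequalities, and that
$n\le e^{cd}$. Fix a partition of the inequalities into blocks of at most $cd$
rows. With probability at least $1-Ce^{-cd}$, Theorem~\ref{thm:main} applies with
$\theta=k=1$ and $L^2=4d/n_e$, simultaneously for all feasible $b$.
\end{corollary}

\begin{proof}
By the singular value estimates in~\cite[Theorems 5.39 and 5.58]{Ver} and a union
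bound over the blocks, the following hold with the stated probability:
\[
\sigma_{\min}(A_=)\ge\tfrac12\sqrt{n_e/d},\qquad \norm B\le2\sqrt{n_e/d},\qquad
\norm{G_\tau-I}\le\tfrac1{50}\quad(\tau\in T).
\]
Then $S$ is a point, $L=2\sqrt{d/n_e}$ satisfies~\eqref{eq:hoffman}, and
$\kappa\le4$. Condition (i) follows.
\end{proof}

Obtuse blocks are far smaller. Given $i$ rows with pairwise non-positive inner
products, Slepian's inequality shows that a new row has non-positive inner product
with all of them with probability at most $2^{-i}$. The probability that some $t$
rows have this pairwise property is therefore at most
$\binom nt2^{-t(t-1)/2}$. So with probability tending to one, every obtuse block
has at most $\lceil2\log_2n\rceil$ rows. Our constants are not sharp enough to
decide the $300\times100$ experiment in~\cite{BN}, but the corollary shows that
the failure of obtuseness is not in itself an obstacle.

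\section{Conclusion and Related Work}\label{sec:end}

The closest earlier work is~\cite{BN}. Lemma~\ref{lem:drift} follows the outline
of the arguments in~\cite{LL,NT,BN}, and keeps the slack term that obtuseness was
introduced to discard. Deleting rows with negative multipliers is a standard
device in non-negative least squares~\cite{LH}. The expectation of the padded
inverse Gram matrix also appears in the work of Goldshlager, Hu and
Lin~\cite{GHL}, where it describes the bias of random block projections on
inconsistent equations. Sign matrices are a known source of lower bounds for
spectral pavings~\cite{CEKP}. Here the inequality rows already form one excellent
spectral block, and the obstruction is dynamical.

Another line of work avoids the pseudoinverse by averaging row
projections~\cite{AC,NRP}; see Zhang, Haddock and Needell~\cite{ZHN} for mixed
systems. The step $x'=x-B^Tr/\norm B^2$ lowers $d(x,S)^2$ by at least
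$\norm r^2/\norm B^2$, which gives the $O(\kappa^2)$ count quoted in the
introduction. We do not claim a better rate than averaging.
Corollary~\ref{cor:upper}(c) matches it with true block projections, and
Corollary~\ref{cor:lower} shows that one projection per block cannot. This
contrasts with equations, where block projections can even remove the influence of
large singular values~\cite{DNRY}. With a single block and an exact line
search,~\eqref{eq:step} is essentially Han's method, which terminates
finitely~\cite{BW}. Our lower bounds do not cover line searches.

\subsection{Future Work}

Our lower bounds use equalities that are reimposed between inequality steps, and
blocks chosen without knowledge of $b$. We do not know whether the same exponents
are optimal for systems without equalities, or for greedy rules that select blocks
from the residual. It would also be interesting to remove the logarithmic gaps,
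and to find the exact exponent when a fixed number $k\ge2$ of solves is allowed.

\appendix

\section{The Construction}\label{app:construction}

In the appendices $n$ is the number of inequalities and
$\ell=\lceil100\log n\rceil$.

\begin{lemma}\label{lem:signs}
For $n\ge2$ there is a symmetric $n\times n$ matrix $\chi$, with zero diagonal and
off-diagonal entries $\pm1$, that has the following properties.
\begin{enumerate}
\item[(a)] Every principal submatrix satisfies $\norm{\chi_X}\le\sqrt{\ell|X|}$.
\item[(b)] Call an index $j$ \emph{exceptional for $X$} if $\chi_{ij}=1$ for fewer
than $|X|/4$ indices $i\in X$. If $|X|>32\ell$, at most $32\ell$ indices are
exceptional for $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose independent random signs above the diagonal. For a unit vector $v$,
Hoeffding's inequality gives $\Prob(|v^T\chi v|>t)\le2e^{-t^2/4}$. The norm of
$\chi_X$ is at most twice the maximum of $|v^T\chi v|$ over a $\frac14$-net with at
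most $9^{|X|}$ points. So (a) fails with probability at most
$\sum_{q\ge1}2(9n)^qe^{-\ell q/16}<1$.

Suppose that a set $E$ consists of $32\ell+1\le|X|$ exceptional indices. Each
$j\in E$ has $\sum_{i\in X}\chi_{ij}\le1-|X|/2\le-|X|/4$. Applying (a) to
$X\cup E$ gives $|E||X|/4\le\sqrt{2\ell|X|}\sqrt{|E||X|}$. Hence $|E|\le32\ell$, a
contradiction.
\end{proof}

\subsection*{The matrix}
Let $n=MK$, and divide the indices into $M$ \emph{clusters} of size $K$. Let $Z$ be
the $n\times M$ matrix of cluster indicators, and put
\[
h=\frac1{128\sqrt{\ell n}},\qquad G=I+h\chi,\qquad
B=\left[\ \frac{Z}{\sqrt{2K}}\quad\Big(G-\frac{ZZ^T}{2K}\Big)^{1/2}\ \right].
\]
The square root exists because $\norm{G-I}\le1/128$ and $\norm{ZZ^T}=K$. We have
$BB^T=G$, so the rows have unit length. Write $x=(w,z)\in\R^M\times\R^n$, and let
the equalities be $z=0$. When $z=0$, inequality $i$ in cluster $a$ reads
\[
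u_a\le b_i,\qquad\text{where }u_a=w_a/\sqrt{2K}.
\]
Thus every choice of the $b_i$ is feasible.

Let $x$ have total residual $R$. Setting $z=0$ moves it by at most $R$ and leaves
an inequality residual of norm at most $2R$. Lowering each $w_a$ by $\sqrt{2K}$
times the largest residual in its cluster then reaches $S$. Hence
$L\le1+2\sqrt{2K}\le4\sqrt K$ and $\kappa\le5\sqrt K$.

We always start with $z=0$. An inequality step with relaxation $\omega$, followed
by the equality step, acts by
\begin{equation}\label{eq:dynamics}
u_a'=u_a-\frac{\omega}{2K}\sum_{i\in a}\mu_i .
\end{equation}

\subsection*{The right-hand sides}
Each row will be an \emph{anchor} ($b_i=-1$), \emph{grazing} ($b_i=0$), or
\emph{idle} ($b_i=1$). Each cluster in a set $\mathcal C$ contains one anchor. The
other clusters contain only idle rows and have $u_a=0$. Call a point
\emph{trapped} if
\[
0<u_a\le3h/2\qquad\text{for all }a\in\mathcal C .
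\]
Trapped points have distance at least $\sqrt{2K|\mathcal C|}$ from $S$, and those
with $z=0$ have distance at most twice this. So it suffices to keep the iterates
trapped.

At a trapped point with $z=0$, the violated rows are exactly the anchors and the
grazing rows. The anchors push toward $S$. A grazing row is barely violated, and if
it makes an acute angle with an anchor in its block, it can pull in the opposite
direction. Indeed, suppose that $\sigma=\{j\}\cup\Sigma$, where $j$ is an anchor
and $\Sigma$ consists of grazing rows with $\chi_{ij}=1$. Then
$\norm{r_\sigma-e_j}\le\frac32h\sqrt n\le\frac1{64}$ and
$\norm{G_\sigma^{-1}-I}\le\frac1{127}$. The equations $G_\sigma\mu_\sigma=r_\sigma$
therefore give
\begin{equation}\label{eq:star}
\tfrac34\le\mu_j\le\tfrac54,\qquad
\mu_\Sigma=G_\Sigma^{-1}(r_\Sigma-h\mu_j\one).
\end{equation}

\section{Proof of Theorem~\ref{thm:fixed}}

Take $M=2m$. Then $\ell=O(\log K)$, and the hypothesis ensures that
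$K/m\ge512\ell^3$. Let $T$ be a partition with at most $m$ blocks. For a cluster
$a$ and a block $\tau$, define the weight $\nu(a,\tau)=|a\cap\tau|/K$ if
$|a\cap\tau|\ge K/(2m)$, and $\nu(a,\tau)=0$ otherwise. Each cluster has total
weight between $1/2$ and $1$.

\subsection*{Step 1: Matching clusters to blocks}
We claim that there are a non-empty set $\mathcal C$ of clusters, a set
$\mathcal B\subset T$, and a bijection $a\mapsto\tau_a$ between them, such that
$\nu(a,\tau_a)>0$ and
\begin{equation}\label{eq:match}
\sum_{\tau\in\mathcal B}\nu(a,\tau)\ge\frac1{2\ell}\quad(a\in\mathcal C),\qquad
\sum_{a\in\mathcal C}\nu(a,\tau)\le4\quad(\tau\in\mathcal B).
\end{equation}

We build sets $\mathcal B_t$ and $\mathcal C_t$ with
$0<|\mathcal B_t|\le2^{-t}m$ and $|\mathcal C_t|=2|\mathcal B_t|$, such that each
cluster of $\mathcal C_t$ has weight at least $\frac12-\frac t{2\ell}$ in
$\mathcal B_t$. Start with $\mathcal B_0=T$ and any $2|T|$ clusters. Call a block
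of $\mathcal B_t$ \emph{heavy} if it receives weight more than $4$ from
$\mathcal C_t$, and \emph{light} otherwise. Fewer than half of the blocks are
heavy.

If at least $|\mathcal B_t|$ clusters of $\mathcal C_t$ have weight at least
$1/(2\ell)$ in the light blocks, stop. Otherwise more than $|\mathcal B_t|$ of them
have weight at least $\frac12-\frac{t+1}{2\ell}$ in the heavy blocks. This number
is positive, since $t+1\le\log_2m+1<\ell$. Let $\mathcal B_{t+1}$ be the set of
heavy blocks, and let $\mathcal C_{t+1}$ consist of $2|\mathcal B_{t+1}|$ of those
clusters. The process must stop.

When it does, consider the clusters of $\mathcal C_t$ with weight at least
$1/(2\ell)$ in the light blocks. Join each to the light blocks in which it has
positive weight. There are at least as many of these clusters as light blocks, and
none is isolated. Let $\mathcal C$ be a minimal non-empty subset whose
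neighborhood $\mathcal B$ satisfies $|\mathcal B|\le|\mathcal C|$. By minimality,
$|\mathcal B|=|\mathcal C|$ and Hall's condition holds. Hall's theorem supplies the
bijection, and~\eqref{eq:match} follows.

\subsection*{Step 2: Choosing the right-hand side}
A \emph{cell} is a set $a\cap\tau$ of positive weight with $a\in\mathcal C$ and
$\tau\in\mathcal B$. We choose one anchor in each cell $a\cap\tau_a$, so every
block of $\mathcal B$ has exactly one anchor. A cell is \emph{spoiled} if the
anchor of its block is exceptional for it.

By~\eqref{eq:match}, the block $\tau_a$ has at most $4\ell^2$ cells of weight at
least $\ell^{-2}$. By Lemma~\ref{lem:signs}(b), at most $128\ell^3$ rows are
exceptional for one of them. Choose the anchor uniformly among the other rows of
$a\cap\tau_a$, of which there are at least $128\ell^3$. Do this independently for
each $a$. Cells of weight at least $\ell^{-2}$ are never spoiled, and every other
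cell is spoiled with probability at most $1/(4\ell^2)$.

For a fixed cluster, the spoiled weight $W$ is a sum of independent terms in
$[0,\ell^{-2}]$ with $\E W\le\ell^{-2}/4$. Hence
$\E e^{\ell^2W}\le e^{(e-1)/4}\le2$, and
\[
\Prob\big(W\ge1/(4\ell)\big)\le2e^{-\ell/4}<1/(2m).
\]
We can therefore fix anchors for which every cluster of $\mathcal C$ has unspoiled
weight at least $1/(4\ell)$.

Declare a row $i$ grazing if it lies in an unspoiled cell and $\chi_{ij}=1$, where
$j$ is the anchor of its block. All remaining non-anchor rows are idle. Let
$s_{a\tau}$ be the number of grazing rows in $a\cap\tau$. Then
\begin{equation}\label{eq:counts}
s_{a\tau}=0\ \text{ or }\ s_{a\tau}\ge\frac K{8m},\qquad
\sum_as_{a\tau}\le4K,\qquad
\sum_\tau s_{a\tau}\ge\frac K{16\ell}\quad(a\in\mathcal C).
\end{equation}

\subsection*{Step 3: One step at a trapped point}
Blocks outside $\mathcal B$ have no violated rows. For $\tau\in\mathcal B$,
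apply~\eqref{eq:star} and put $v=r_\Sigma-h\mu_j\one$. The entries of $v$ are at
most $2h$ in absolute value, and $|\Sigma|\le4K$. By Lemma~\ref{lem:signs}(a),
\[
\norm{\mu_\Sigma-v}\le2h\sqrt{4\ell K}\cdot2h\sqrt{4K}=16h^2K\sqrt\ell .
\]
If $s_{a\tau}>0$, the average of $\mu_\Sigma-v$ over the grazing rows of
$a\cap\tau$ is thus bounded in absolute value by
\[
16h^2K\sqrt{\ell/s_{a\tau}}\le32h^2\sqrt{\ell n}=h/4 .
\]
So the multipliers of these rows sum to $s_{a\tau}(u_a-h')$ for some
$h'\in[h/2,3h/2]$. With $\alpha_{a\tau}=s_{a\tau}/(2K)\le1/2$,
equation~\eqref{eq:dynamics} becomes
\begin{equation}\label{eq:recursion}
u_a'=(1-\omega\alpha_{a\tau})u_a+\omega\alpha_{a\tau}h'
-\frac{\omega\mu_j}{2K}\,\one_{\{\tau=\tau_a\}} .
\end{equation}
In particular, the bound $u_a\le3h/2$ is preserved.

\subsection*{Step 4: The escape time}
Start with $u_a=h/2$ for $a\in\mathcal C$. Using the same random blocks as the
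method, define processes that start at $Y_a=0$ and obey
\[
Y_a'=(1-\omega\alpha_{a\tau})Y_a+\omega\one_{\{\tau=\tau_a\}} .
\]
By~\eqref{eq:recursion} and induction, $u_a\ge h/2-Y_a/K$ up to and including the
first step at which the iterate is not trapped. Escape therefore requires
$Y_a\ge hK/2$ for some $a$.

Put $\alpha=1/(32\ell)$, so that $\sum_\tau\alpha_{a\tau}\ge\alpha$
by~\eqref{eq:counts}. Let $\lambda=\alpha/4$ and $f=\E e^{\lambda Y_a}\ge1$.
Convexity gives
\[
e^{\lambda(1-\omega\alpha_{a\tau})Y_a}
\le(1-\omega\alpha_{a\tau})e^{\lambda Y_a}+\omega\alpha_{a\tau}\le e^{\lambda Y_a},
\]
and $e^{\lambda\omega}\le1+\omega\alpha/2$. Averaging over $\tau$, the next value
of $f$ satisfies
\[
f'\le f+\frac\omega{|T|}\Big(-\alpha(f-1)+\frac\alpha2f\Big)
=f+\frac{\omega\alpha}{2|T|}(2-f).
\]
Hence $f\le2$ at all times. By Markov's inequality and a union bound, the
probability of escape within $J$ steps is at most $4mJe^{-\Lambda}$, where
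\[
\Lambda=\frac{\lambda hK}2=\frac{\sqrt{K/m}}{2^{15}\sqrt2\,\ell^{3/2}} .
\]
For large $C$ the hypothesis gives $e^{\Lambda/2}\ge16m$. Taking
$J=e^{\Lambda/2}$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:random}}

Take $M=1$, so that $n=K$ and there is one variable $u$. Let
$\pi_i=\Prob(i\in\tau)$, so that $\sum_i\pi_i=q$. The hypothesis makes $hq$ larger
than any desired absolute constant. Since $q\le n$, it also gives $q\ge1024\ell$.

\subsection*{Step 1: Choosing the right-hand side}
Call a row $j\in\tau$ \emph{poor} in $\tau$ if $|\tau|<q/8$ or if $j$ is
exceptional for $\tau$. By Lemma~\ref{lem:signs}(b), each block has at most
$q/8+32\ell\le5q/32$ poor rows. The rows $j$ with
$\Prob(j\text{ is poor}\mid j\in\tau)>1/4$ therefore contribute at most $5q/8$ to
$\sum_j\pi_j$. The rows with $\pi_j<q/(4n)$ contribute at most $q/4$. Choose a row
$j$ in neither class as the anchor.

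Put $\phi=3072/(hq)\le1$. Form a set $\Gamma$ by including each $i$ with
$\chi_{ij}=1$ independently with probability $\phi$. If $j\in\tau$ is not poor, then
$|\tau\cap\Gamma|$ is binomial with mean at least $\phi q/32=96/h$. By Chebyshev's
inequality it is less than $48/h$ with probability at most $1/32$.

Call $\tau$ \emph{good} if $j\in\tau$ and $|\tau\cap\Gamma|\ge48/h$. By Markov's
inequality, the three statements
\begin{equation}\label{eq:Gamma}
\Prob(\tau\text{ is good}\mid j\in\tau)\ge\frac12,\qquad
|\Gamma|\le4\phi n,\qquad \sum_{i\in\Gamma}\pi_i\le4\phi q
\end{equation}
fail for the random set $\Gamma$ with probabilities at most $1/8$, $1/4$ and $1/4$.
Fix a set satisfying all three. Its rows are grazing, and all other rows except $j$
are idle.

\subsection*{Step 2: The escape time}
Let $\Sigma=\tau\cap\Gamma$ and $Q=\one^TG_\Sigma^{-1}\one$, so that
$|\Sigma|/2\le Q\le2|\Sigma|$. Put $\alpha=Q/(2K)\le1$. At a trapped point,
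\eqref{eq:dynamics} and~\eqref{eq:star} give
\[
u'=(1-\omega\alpha)u+\omega\mu_j\Big(\alpha h-\frac1{2K}\Big),
\]
where $\mu_j=0$ if $j\notin\tau$. Again the bound $u\le3h/2$ is preserved.

Let $Y=Ku$ and $Y_*=1/(64\phi)\le hK$, and start at $Y=Y_*$. Write
$\widetilde Y=\min(Y,Y_*)$. On a good block $\mu_jhQ/2\ge9$. Hence
\[
Y'\ge\widetilde Y+\omega\Delta,\qquad
\Delta=9\cdot\one_{\{\tau\text{ good}\}}-\one_{\{j\in\tau\}}-\alpha Y_* .
\]
By~\eqref{eq:Gamma} and $\pi_j\ge q/(4n)$, we have $\alpha Y_*\le1/16$ and
$\E[\alpha Y_*]\le\pi_j/4$. Using $e^t-1\le2t$ on $[0,1]$,
\[
\E e^{-\Delta/4}\le1+\pi_j\left(\frac{e^{1/4}+e^{-2}}2-1+\frac{e^{1/4}}8\right)\le1 .
\]
Jensen's inequality gives $\E e^{-\omega\Delta/4}\le1$ as well. Thus, conditionally
on any trapped state,
\[
\E e^{-\widetilde Y'/4}\le e^{-\widetilde Y/4}+e^{-Y_*/4}.
\]
Stop the process when $Y\le0$. The probability that this happens within $J$ steps
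is at most $(J+1)e^{-Y_*/4}$. For $J=e^{Y_*/8}$ this is at most $1/4$, provided $C$
is large. Since $Y_*\ge cq/\sqrt{K\log K}$, the theorem follows.\qed

\section{Proof of Corollary~\ref{cor:lower}}

In the construction of Appendix~\ref{app:construction}, suppose that some row $j$
is sampled with probability at most $\pi$. Make it an anchor, make all other rows
idle, and start at $x_0=0$. By~\eqref{eq:dynamics}, each visit to $j$ multiplies
$1+u_a$ by at least $1-1/(2K)$, where $a$ is the cluster of $j$. With probability
at least $3/4$ there are at most $K$ visits in $K/(4\pi)$ steps. Since
$(1-1/(2K))^K\ge1/2$, the method stalls for $K/(4\pi)$ steps.

For partitions, take $m=\lfloor K/(C'\log^5K)\rfloor$ with $C'$ large. If there are
at most $m$ blocks, Theorem~\ref{thm:fixed} gives a stall of at least $K^2$ steps.
Otherwise the preceding argument applies with $\pi=1/m$.

For distributions, put $q_0=C'\sqrt K\log^{3/2}K$. If $q\ge q_0$,
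Theorem~\ref{thm:random} gives a stall of at least $K^2$ steps. Otherwise the
preceding argument applies with $\pi=q_0/K$.\qed

\end{document}
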